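# Bandits with Arbitrary Structure: Instance-Wise Regret Rates and the Exact Price of Adapting to Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Many regret bounds fix a growth rate in the horizon and let the constant depend on the instance. The rates attainable in this sense have been determined for special classes, such as finitely many decisions or Lipschitz rewards. We characterise them for arbitrary classes of stochastic bandit and episodic reinforcement learning problems. For every rate $R(T)=\omega(\log T)$, a class admits expected regret $O(R)$ on each instance if and only if it is a countable union of classes with minimax regret $O(R)$. The equivalence fails at every other rate. For almost sure regret and compact action sets, we prove a minimax theorem at every unbounded rate: either one algorithm attains the rate on all instances, or one prior defeats all algorithms with probability one. Finally, we determine the Pareto frontier for adapting to an unknown regret exponent. It jumps when the target exponent is below $1/2$.

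## 1 Introduction

A two-armed bandit has minimax regret of order $\sqrt T$, yet one algorithm has regret $O(\log T)$ on every fixed instance [17]. The second guarantee describes how regret grows when the environment stays the same. Given a class of environments, which rates can be attained in this instance-wise sense?

In classification, the theory of universal learning answers the analogous question [6, 15]. For regret, the existing answers depend on the structure of the class. The Graves–Lai theory treats logarithmic regret [9, 13, 23]. Kleinberg, Slivkins and Upfal [16] find the optimal exponent for Lipschitz rewards on any metric space. To our knowledge, no characterisation was available for general classes.

There is a natural candidate. Sorting instances by their constants splits any class with instance-wise rate $R$ into countably many classes with minimax rate $R$. To reverse this step, we must combine countably many algorithms without changing their rate. General model selection methods lose at least $\sqrt T$ unless the algorithms are separated by a gap, and Pacchiano et al. [22] prove an asymptotic lower bound of nearly that order.

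That lower bound concerns two learners whose gap closes over time, in a protocol that advances one run of each. Restarting them exposes the early gap again. More generally, a false regret bound is false at some fixed horizon, by some fixed margin, so repeated short runs can refute it cheaply. We build on this observation to obtain the following results.

- We characterise instance-wise expected regret at every rate $\omega(\log T)$, with no assumption on the class. We show that this range of rates is exact.
- We show that an almost sure rate is attainable whenever it is attainable with positive probability. Under compactness and continuity, this happens exactly when the rate is attainable under every prior.
- We find all attainable trade-offs for adapting to an unknown exponent in $[0,1]$.

## 2 Problem Statement and Preliminaries

Let $\mathcal A$ and $\mathcal Y$ be standard Borel spaces of actions and outcomes. Each outcome includes a real reward. An *instance* $M$ is a Markov kernel from $\mathcal A$ to $\mathcal Y$. The reward of action $a$ has mean $f_M(a)\in[0,1]$ and 1-sub-Gaussian noise. In round $t$, a possibly randomised algorithm chooses $a_t$ from the history and observes $y_t\sim M(a_t)$. Taking actions to be policies covers contextual bandits and episodic reinforcement learning [11].

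With $f^\star_M=\sup_a f_M(a)$, define the realised, expected and minimax regret by

$$S_T=\sum_{t\le T}\big(f^\star_M-f_M(a_t)\big),\qquad \mathrm{Reg}_T(A,M)=\mathbb E S_T,\qquad V_T(\mathcal F)=\inf_A\sup_{M\in\mathcal F}\mathrm{Reg}_T(A,M).$$

We omit arguments that are clear from context. A *rate* is a nondecreasing unbounded function $R:\mathbb N\to[1,\infty)$.

**Definition 2.1.** A class $\mathcal M$ is *$R$-learnable* if one algorithm has $\sup_T \mathrm{Reg}_T/R(T)<\infty$ on every $M\in\mathcal M$. It is *almost surely $R$-learnable* if one algorithm has $\sup_T S_T/R(T)<\infty$ almost surely on every $M\in\mathcal M$.

Some results concern a class $\{M_\theta:\theta\in\Theta\}$ with $\Theta$ Polish.

- The class is *continuous* if $\theta\mapsto M_\theta(a)$ is continuous in total variation for each $a$.
- It is *regular* if $\mathcal A$ is compact metric, $\mathcal Y$ is Polish, and $M_\theta(a)$ has a density $p_\theta(a,y)$ with respect to a fixed probability measure $\lambda$, jointly continuous in $(\theta,a,y)$.

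For example, Bernoulli and unit-variance Gaussian bandits with jointly continuous means on a compact action set are regular.

We use Pinsker's inequality and the following standard facts [19].

- The noise summed over $s$ steps of any algorithm exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2s)}$.
- The divergence between the laws of a run under $M$ and $M'$ is $\mathbb E_M\sum_t \mathrm{KL}(M(a_t)\|M'(a_t))$.
- For every event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

**Theorem 2.2 (Fan [10]).** Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

Our algorithms interleave independent copies of other algorithms, each seeing only its own outcomes. In the analysis, we may therefore draw the whole trajectory of each copy in advance. Regret increments are nonnegative, so a copy used for at most $n$ steps contributes at most its own $S_n$.

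## 3 Regret Auditing

Let $B_1,B_2,\dots$ be algorithms. Running $B_i$ from scratch for $n$ steps, many times, estimates its expected average reward at horizon $n$. Comparing these estimates gives lower bounds on regret. The next lemma is proved in Appendix A.

**Lemma 3.1.** Let $G$ be a rate with $G(T)/\log T\to\infty$. There is an audit procedure that uses a predetermined set of rounds, at most $G(T)$ among the first $T$. Before round $t$, it outputs numbers $\ell_t(i,n)$, all but finitely many of them zero. For every instance there are events $E_t$, determined by the audit and of probability at least $1-t^{-3}$, with the following properties.

(a) On $E_t$, we have $\ell_t(i,n)\le\mathrm{Reg}_n(B_i)$ for all $i,n$.

(b) Suppose $\inf_{i,n}\mathrm{Reg}_n(B_i)/n=0$. For every $i,n$ and $x<\mathrm{Reg}_n(B_i)$, there is a deterministic $t_0$ such that $\ell_t(i,n)>x$ on $E_t$ for all $t\ge t_0$.

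Now give each $B_i$ a claimed bound $U_i(n)\ge0$. Call $i$ *valid* if $\mathrm{Reg}_n(B_i)\le U_i(n)$ for all $n$.

> **Algorithm 1: Follow the first unrefuted learner**
>
> Keep one working copy of each $B_i$, separate from the audit. In round $t$:
> 1. If $t$ is an audit round, advance the audit.
> 2. Otherwise, find the least $i$ with $\ell_t(i,n)\le U_i(n)$ for all $n$. Advance the working copy of $B_i$ by one step.

**Proposition 3.2.** Suppose some valid $i$ has $\inf_nU_i(n)/n=0$, and let $i^\star$ be the least valid index. There is a finite $C_M$ such that Algorithm 1 satisfies, for all $T$,

$$\mathrm{Reg}_T\le\mathrm{Reg}_T(B_{i^\star})+G(T)+C_M.$$

*Proof.* Each $i<i^\star$ violates its claim at some fixed horizon. By Lemma 3.1, there is $t_0$ such that step 2 selects $i^\star$ on $E_t$ for every $t\ge t_0$. The audit costs at most $G(T)$, and the working copy of $B_{i^\star}$ costs at most $\mathrm{Reg}_T(B_{i^\star})$. The remaining rounds cost at most $t_0+\sum_tt^{-3}$. ∎

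## 4 Characterisation and Proof Sketch

**Theorem 4.1.** Let $R$ be a rate with $R(T)/\log T\to\infty$. A class is $R$-learnable if and only if it is a countable union of classes $\mathcal F_j$, each with $V_T(\mathcal F_j)=O(R(T))$.

*Proof (sketch).* For necessity, sort the instances by their constants. For sufficiency, turn the near-minimax algorithms of each $\mathcal F_j$ into one algorithm that does not know the horizon. List each resulting algorithm infinitely often, and apply Proposition 3.2 with $U_i=iR$. Appendix B gives the details. ∎

The constants cannot be made uniform. Two-armed bandits form a union of two classes with zero minimax regret, and the union has minimax regret of order $\sqrt T$.

For continuous classes, failure has a local witness. An *$R$-core* is a nonempty closed $K\subseteq\Theta$ such that $\sup_TV_T(U)/R(T)=\infty$ for every nonempty relatively open $U\subseteq K$. Appendix C proves the following.

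**Corollary 4.2.** Consider a continuous class and a rate $R=\omega(\log T)$.

(a) The class is $R$-learnable if and only if it has no $R$-core.

(b) If it is $gR$-learnable for every rate $g$, then it is $R$-learnable.

(c) With $K$ ranging over nonempty closed sets and $U$ over their nonempty relatively open subsets,

$$\inf\{\beta>0:\text{the class is }T^\beta\text{-learnable}\}=\sup_K\,\inf_{U}\,\limsup_{T\to\infty}\frac{\log(1+V_T(U))}{\log T}.$$

Part (b) removes arbitrarily slowly growing factors from instance-wise bounds. Part (c) extends the max–min formula of [16] beyond Lipschitz classes.

**Optimality.** The condition on $R$ is exact. Also, unlike in realisable classification [6], a continuum of optimal rates occurs. Both facts are proved in Appendix D.

**Proposition 4.3.** Let $R$ be a rate.

(a) If $\liminf R(T)/\log T<\infty$, some countable union of classes with zero minimax regret is not $R$-learnable.

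(b) If $R(T)/T$ is nonincreasing and tends to zero, some class is $R$-learnable but is not learnable at any rate $o(R)$.

**Extension to almost sure regret.** Auditing the actions that were actually played removes the logarithmic threshold.

**Theorem 4.4.** For every rate $R$ and algorithm $B$, there is an algorithm $A$ with the following property. On each instance where $B$ has $\sup_TS_T/R(T)<\infty$ with positive probability, $A$ has it with probability one.

This leads to an obstruction that does not depend on the algorithm.

**Theorem 4.5.** For every regular class and every rate $R$, exactly one of the following holds.

(i) The class is almost surely $R$-learnable.

(ii) There is a prior on $\Theta$ under which every algorithm has $\sup_TS_T/R(T)=\infty$ almost surely.

Thus, if every prior admits some algorithm attaining rate $R$, one algorithm attains it on every instance. For exponents of at least $1/2$, the expected and almost sure notions agree up to logarithms.

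**Proposition 4.6.** Let $q\ge1/2$. A class that is learnable at rate $T^q$ in either sense of Definition 2.1 is learnable at rate $T^q\log^2(eT)$ in the other.

Appendix E proves these three results.

**Extension to an unknown exponent.** So far the target rate was given. Now define

$$e(A,M)=\limsup_{T\to\infty}\frac{\log(1+\mathrm{Reg}_T(A,M))}{\log T},\qquad \rho(M)=\inf_ie(B_i,M).$$

Call a nondecreasing $\varphi:[0,1]\to[0,1]$ *attainable* if, for all spaces $\mathcal A,\mathcal Y$ and every sequence $(B_i)$, some algorithm has $e(A,M)\le\varphi(\rho(M))$ on every instance.

**Theorem 4.7.** A nondecreasing $\varphi$ is attainable if and only if $\varphi\ge\varphi_m$ for some $m\in(0,1)$, where

$$\varphi_m(\rho)=\begin{cases}m,&\rho<m,\\[2pt] 1-\dfrac m\rho\min\{1-\rho,\tfrac12\},&\rho\ge m.\end{cases}$$

The upper bound is in Appendix F. The lower bound, in Appendix G, uses only Bernoulli rewards and applies even to algorithms that know the instance class.

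For $m\ge1/2$, this is the curve that Hadiji [14] found for minimax adaptation to Hölder smoothness. For $m<1/2$, it jumps from $m$ to $1/2$ at $\rho=m$ and then follows $1-m/(2\rho)$ up to $\rho=1/2$. A square-root barrier therefore remains when adapting across rates, although Theorem 4.1 removes it at a common rate.

As a consequence, suppose a class is $T^{\beta+\epsilon}$-learnable for every $\epsilon>0$. If $\beta\ge1/2$, one algorithm has exponent at most $\beta$ on the whole class. For each $\beta<1/2$, Appendix G gives a class where no such algorithm exists.

## 5 Related Work

The closest characterisation is that of Kleinberg, Slivkins and Upfal [16]. For Lipschitz classes, they obtain the optimal exponent and distinguish $O(\log T)$ from $\omega(\log T)$. Our cores and priors generalise their max–min-covering dimension and ball trees, and Proposition 4.3(a) follows their use of the Lai–Robbins argument. Countable unions characterise nonuniform learnability in classification [4]. Lower bounds for a single fixed distribution appear in [2]. Minimax theorems for regret at a fixed horizon are well established [18].

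Corralling [1, 22] and regret balancing [21] combine general bandit algorithms. Their guarantees below $\sqrt T$ require gaps [3, 21], and the rate-adaptive method of [5] makes further assumptions on the base learners. The cost of adapting to smoothness was studied in [14, 20].

We borrow several techniques. Following the first unrefuted candidate goes back to Gold [12], with a statistical counterpart in [8]. A slowly growing pool of candidates, with regret balanced over a geometric grid, is used by Ziomek, Adachi and Osborne [24]. Our elimination tests are of the type in [21], and replaying the empirical distribution of a past run comes from [14]. Arbitrarily slow almost sure regret for finitely many arms appears in [7].

## 6 Conclusions

We characterised instance-wise regret through minimax subclasses and through priors, and determined the price of an unknown exponent.

The results have three limitations. They reduce the problem to minimax or Bayesian quantities, which must still be evaluated for a given class. They do not characterise expected regret at rates with $\liminf R(T)/\log T<\infty$. Finally, the audit needs independent restarts, so it does not cover adversarial rewards or reinforcement learning without resets.

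## A Proof of Lemma 3.1

Let $N(t)$ count the audit rounds up to $t$. Declare $t$ an audit round if $N(t-1)+1\le G(t)$, so that $N(t)\le G(t)$. If every round in $[t/2,t]$ is an audit round, then $N(t)\ge t/2$. Otherwise $N(t)>G(\lceil t/2\rceil)-1$. Hence $N(t)/\log t\to\infty$.

Number the pairs $(i,n)$ by $p=1,2,\dots$. Give pair $p$ the audit rounds whose ordinal is an odd multiple of $2^{p-1}$. It uses them to run fresh copies of $B_i$, for $n$ steps each.

The average reward of one such run has mean $v_{i,n}=f^\star-\mathrm{Reg}_n(B_i)/n$. It is the sum of a $[0,1]$-valued variable and a centred 1-sub-Gaussian variable, so it is $3/2$-sub-Gaussian about its mean. Let $\hat v_{i,n}$ be its average over the runs completed before round $t$.

Let $w_t$ be the largest integer $w\in[0,\log t]$ such that every pair with $i,n\le w$ has completed at least $30w^2\log t$ runs. This number is deterministic. Each pair receives a fixed positive fraction of the audit rounds, so $w_t\to\infty$.

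Let $E_t$ be the event that $|\hat v_{i,n}-v_{i,n}|\le1/w_t$ for all $i,n\le w_t$. Its complement has probability at most $2w_t^2t^{-20/3}\le t^{-3}$. For $i,n\le w_t$, set

$$\ell_t(i,n)=n\Big(\max_{i',n'\le w_t}\hat v_{i',n'}-\hat v_{i,n}-\frac2{w_t}\Big),$$

and set all other values to zero. On $E_t$, for $i,n\le w_t$,

$$0\le\mathrm{Reg}_n(B_i)-\ell_t(i,n)\le n\Big(f^\star-\max_{i',n'\le w_t}v_{i',n'}+\frac4{w_t}\Big).$$

This proves (a). Under the hypothesis of (b), the right side tends to zero for each fixed $n$. ∎

## B Proof of Theorem 4.1

If $A$ learns $\mathcal M$ at rate $R$, then $\mathcal M$ is the union over $j\in\mathbb N$ of the classes

$$\{M\in\mathcal M:\mathrm{Reg}_T(A,M)\le jR(T)\text{ for all }T\}.$$

Conversely, suppose $V_T(\mathcal F)\le CR(T)$ for all $T$. For $k\ge0$, let $T_k=\max\{T:R(T)\le2^kR(1)\}$. In phase $k$, run for $T_k$ rounds an algorithm whose worst-case regret at that horizon is at most $(C+1)R(T_k)$.

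If round $T$ lies in phase $k\ge1$, then $T>T_{k-1}$, so $R(T)>2^{k-1}R(1)$. This inequality also holds in phase zero. The regret on $\mathcal F$ is therefore at most

$$(C+1)2^{k+1}R(1)\le4(C+1)R(T).\tag{1}$$

Build such an algorithm for every $\mathcal F_j$, and list each infinitely often as $B_1,B_2,\dots$. With $U_i=iR$, every instance in the union has a valid index. If $\inf_nR(n)/n=0$, Proposition 3.2 with $G=R$ finishes the proof. Otherwise every algorithm has regret $O(R)$. ∎

## C Proof of Corollary 4.2

**Lemma C.1.** Fix any family of subsets of a Polish space $\Theta$, called small sets. Either countably many small sets cover $\Theta$, or some nonempty closed $K$ has no nonempty relatively open subset that is small.

*Proof.* Let $O$ be the union of all open sets that can be covered by countably many small sets. By second countability, $O$ can itself be so covered. If $O\ne\Theta$, take $K=\Theta\setminus O$. If $O'$ is open and $K\cap O'$ is small, then $O'\subseteq O\cup(K\cap O')$ is countably covered. Thus $O'\subseteq O$, and $K\cap O'$ is empty. ∎

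**Lemma C.2.** In a continuous class, $\theta\mapsto\mathrm{Reg}_T(A,M_\theta)$ is lower semicontinuous.

*Proof.* The total variation distance between the $T$-round laws under $\theta$ and $\theta'$ is at most

$$\mathbb E_\theta\sum_{t\le T}\mathrm{TV}\big(M_\theta(a_t),M_{\theta'}(a_t)\big).$$

This tends to zero as $\theta'\to\theta$, by dominated convergence. Rewards have uniformly bounded second moments. Hence the expected total reward is continuous in $\theta$, as is each $f_\theta(a)$. The supremum $f^\star_\theta$ is then lower semicontinuous. ∎

**Part (a).** Call $U$ small if $V_T(U)=O(R(T))$. If there is no core, Lemma C.1 and Theorem 4.1 give learnability.

Conversely, suppose $A$ learns the class. The sets $\{\theta:\mathrm{Reg}_T(A,M_\theta)\le jR(T)\text{ for all }T\}$ are closed by Lemma C.2, and they cover $\Theta$. By Baire's theorem, every nonempty closed $K$ has a nonempty relatively open subset inside one of them. So $K$ is not a core. This direction holds for every rate.

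**Part (b).** Suppose $K$ is an $R$-core. Let $U_1,U_2,\dots$ list a countable base of nonempty relatively open subsets of $K$, each infinitely often. Choose increasing $T_k$ with $V_{T_k}(U_k)\ge k^2R(T_k)$, and put $g(T)=\min\{k:T\le T_k\}$. Then $K$ is a $gR$-core, contradicting the hypothesis.

**Part (c).** If $\beta$ exceeds the right side, there is no $T^\beta$-core. If $\beta$ is smaller, there is one. Apply (a). ∎

## D Proof of Proposition 4.3

**Part (a).** Take Bernoulli arms $0,1,2,\dots$. In $M_0$, arm $0$ has mean $1/2$ and all others have mean $1/4$. Instance $M_i$ raises the mean of arm $i$ to $3/4$. Each singleton has zero minimax regret.

Suppose an algorithm learns this class at rate $R$. Restrict to a sequence of horizons on which $R(T)=O(\log T)$, and let $N_i$ count the plays of arm $i$. For each fixed $i\ge1$,

$$\tfrac12e^{-\frac12\log 3\,\cdot\,\mathbb E_0N_i}\le P_0(N_i>T/2)+P_i(N_i\le T/2)=O(\log T/T).$$

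Thus $\mathbb E_0N_i\ge\log T$ eventually, for every $i\ge1$. It follows that $\mathrm{Reg}_T(M_0)/\log T\to\infty$ along the sequence, a contradiction.

**Part (b).** Choose increasing integers $N_j$, with $\Delta_j=R(N_j)/N_j$, such that

$$R(N_{j+1})\ge2R(N_j),\qquad\Delta_1\le1/8,\qquad\Delta_{j+1}\le\Delta_j/2.$$

Let $\Theta=\prod_j\{1,\dots,4N_j\}$. There are two kinds of actions.

- A *guess* $a\in\Theta$ has Bernoulli reward with mean $\frac12+\sum_j\Delta_j\mathbf 1\{a_j=\theta_j\}$.
- *Probe* $j$ has reward zero and reveals $\theta_j$ with probability $1/R(N_j)$.

This class is continuous. At horizon $T$, probe each coordinate with $N_j\le T$ until it is revealed, and then guess. Probing takes at most $2R(T)$ rounds in expectation. The other coordinates cost $T\sum_{N_j>T}\Delta_j\le2R(T)$. By (1), the class is $R$-learnable.

For the lower bound, fix a cylinder and a coordinate $j$ that it leaves free. Fix all other coordinates, draw $\theta_j$ uniformly, and take $T=N_j$. Couple the run with a null run in which coordinate $j$ gives no bonus and is never revealed.

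The null run guesses $\theta_j$ with probability at most $1/4$. One of the first $\lceil R(T)/2\rceil-1$ probes of $j$ succeeds with probability at most $1/2$. Outside these events, the true run either makes at least $R(T)/2$ probes or never guesses $\theta_j$. In both cases $S_T\ge R(T)/4$.

The cylinder therefore has $V_{N_j}\ge R(N_j)/16$ for all large $j$. So $\Theta$ is a core for every rate $o(R)$, and the Baire argument of Appendix C applies. ∎

## E Almost Sure Regret

### E.1 Proof of Theorem 4.4

We may assume $\inf_nR(n)/n=0$. Select audit rounds as in Appendix A, with $G=R$. There are infinitely many audit rounds and infinitely many other rounds.

**The audit.** Odd-numbered audit rounds run fresh copies of $B$ for $1,2,3,\dots$ steps. Fix a sequence $s_l\le l$ containing each positive integer infinitely often. The $l$-th even-numbered audit round repeats the action of round $s_l$.

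If the action of round $s$ has received $u\ge1$ of these repetitions, define its *level-$k$ interval* as their average reward plus or minus $2\sqrt{\log(2ksu)/u}$. The probability that any level-$k$ interval ever misses its mean is at most

$$\sum_{s,u}2(2ksu)^{-2}=O(k^{-2}).$$

**The other rounds.** These are divided into attempts $k=1,2,\dots$. Attempt $k$ runs a fresh copy of $B$. Let $L$ be the largest current lower endpoint of a level-$k$ interval. End the attempt when, for some $n$, the first $n$ actions of its copy have level-$k$ upper endpoints $z_1,\dots,z_n$ with

$$\sum_{i\le n}(L-z_i)>kR(n).$$

**Analysis.** Fix an instance on which $B$ attains the rate with probability $p>0$. Let $H_k$ be the event that the pre-drawn trajectory for attempt $k$ has $S_n\le kR(n)$ for all $n$. The following hold almost surely.

1. For all large $k$, every level-$k$ interval is correct. This is the Borel–Cantelli lemma.
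2. Infinitely many $H_k$ occur. They are independent, and their probabilities tend to $p$.
3. For fixed $s,k$, the interval shrinks to $f(a_s)$, by the strong law of large numbers.
4. $\sup_sf(a_s)=f^\star$. Indeed, for each $\epsilon>0$, some finite run of $B$ plays an $\epsilon$-optimal action with positive probability. The audit makes infinitely many independent runs at least that long.

An attempt with correct intervals never ends on $H_k$. By facts 1 and 2, there is a last attempt, say $k$, starting at a finite time $\tau$. By facts 3 and 4, it would end if $H_k$ failed. Hence $S_T\le\tau+(k+1)R(T)$ for all $T$. ∎

### E.2 Proof of Theorem 4.5

The alternatives exclude each other by Fubini's theorem. Call $U\subseteq\Theta$ *tame* if some algorithm and some finite $C$ satisfy

$$P_\theta\big(S_T\le CR(T)\text{ for all }T\big)\ge1/C\qquad\text{for all }\theta\in U.$$

Suppose countably many tame sets cover $\Theta$. Let $B$ run the algorithm of the $j$-th set with probability $2^{-j}$. Theorem 4.4 then gives (i).

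Otherwise, Lemma C.1 gives a nonempty closed $K$ with no nonempty relatively open tame subset. We construct the prior on $K$.

By Scheffé's lemma, $(\theta,a)\mapsto M_\theta(a)$ is continuous in total variation, and so $f_\theta(a)$ is jointly continuous. Since $\mathcal A$ is compact, both continuities in $\theta$ are uniform over $a$.

**Lemma E.1.** If $U$ is not tame, then for every $k$ there are a horizon $N$ and a finitely supported prior on $U$ under which every algorithm has

$$P\big(\exists T\le N:S_T>kR(T)+1\big)\ge1-2^{-k}.$$

*Proof.* Let $\mathcal Q$ consist of the laws on $(\mathcal A\times\mathcal Y)^{\mathbb N}$ under which each $y_t$ has law $\lambda$ and is independent of $(a_1,y_1,\dots,a_t)$. Equivalently,

$$\mathbb E[g(a_1,y_1,\dots,a_t)h(y_t)]=\mathbb E[g]\int h\,d\lambda$$

for all $t$ and all bounded continuous $g,h$. Thus $\mathcal Q$ is convex and weakly closed. Its coordinate marginals are uniformly tight, so it is compact.

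An algorithm fed independent outcomes from $\lambda$ produces a law $Q\in\mathcal Q$. Conversely, the conditional laws of the actions under any $Q\in\mathcal Q$ define such an algorithm. Under $\theta$, its first $N$ rounds have density $\prod_{t\le N}p_\theta(a_t,y_t)$ with respect to $Q$. Its failure probability is therefore

$$F(Q;\theta,N)=\int\mathbf 1\{\exists T\le N:S_T>kR(T)+1\}\prod_{t\le N}p_\theta(a_t,y_t)\,dQ.$$

The event is open, so the integrand is nonnegative and lower semicontinuous. Hence $F$ is affine and lower semicontinuous in $Q$.

Since $U$ is not tame, $\sup_{\theta\in U,N}F(Q;\theta,N)=1$ for every $Q$. Apply Theorem 2.2 to $\mathcal Q$ and the finitely supported distributions on $U\times\mathbb N$. One such distribution gives failure probability at least $1-2^{-k}$ for all $Q$. Take its marginal on $U$ and the largest horizon in its support. ∎

Fix a complete metric on $\Theta$. Build a finitely branching tree with root $K$ at depth one. At a node $U$ of depth $k$, apply Lemma E.1. For each atom $\theta$, create a child $U'\ni\theta$ that is relatively open in $K$, has closure inside $U$, and has diameter at most $2^{-k}$. Make it small enough that every $\theta'$ in its closure satisfies

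$$\sup_a\mathrm{TV}\big(M_\theta(a),M_{\theta'}(a)\big)\le2^{-k}/N,\qquad\|f_\theta-f_{\theta'}\|_\infty\le1/(2N).$$

Descend the tree, choosing children with the probabilities of their atoms. The branch converges to a point of $K$, whose law is our prior.

Condition on the node at depth $k$. Replacing the chosen atom by the limit point changes the law of the first $N$ rounds by at most $2^{-k}$ in total variation. It changes each $S_T$ with $T\le N$ by at most one. Thus every algorithm has

$$P\big(\sup_TS_T/R(T)>k\big)\ge1-2^{1-k}$$

for every $k$, which gives (ii). ∎

### E.3 Proof of Proposition 4.6

If $\mathrm{Reg}_T=O(T^q)$, Markov's inequality gives $P(S_{2^k}>k^22^{kq})=O(k^{-2})$. The Borel–Cantelli lemma and monotonicity of $S_T$ give the almost sure bound.

Conversely, suppose $B$ learns the class almost surely at rate $T^q$. For $C\in\mathbb N$, let $\mathcal F_C$ contain the instances on which $P(S_n\le Cn^q\text{ for all }n)\ge1/2$. These sets cover the class.

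Given $C$ and $T\ge2$, put $b=\sqrt{6T\log T}$ and run $\lceil\log_2T\rceil$ copies of $B$ in round robin. After each sweep, drop any copy whose total reward trails the best active copy by more than $CT^q+2b$.

On $\mathcal F_C$, with probability $1-O(1/T)$, some copy obeys its bound and all partial noise sums are at most $b$ in absolute value. That copy is never dropped. Every copy surviving a sweep then has regret at most $2CT^q+4b$. Hence $V_T(\mathcal F_C)=O(T^q\log^2T)$, and Theorem 4.1 applies. ∎

## F Proof of Theorem 4.7: Upper Bound

Fix $m\in(0,1)$ and list every base algorithm infinitely often. Run the audit with $G(T)=T^m$. Use the other rounds for epochs $k=1,2,\dots$, as follows.

> **Algorithm 2: Epoch $k$, with $T=2^k$**
>
> For $q\in[m,1]$, let $i(q)$ be the least $i$ with $\ell_{T/2}(i,n)\le in^q$ for all $n$. Set $b=T^m\log T+\sqrt{6T\log T}$ and $L=-\infty$. Let $\pi$ be any distribution on actions.
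>
> 1. For each power of two $n\in[T^m,T]$, in increasing order, define $q_n$ by $n^{q_n}=T^m$. Run $k$ fresh copies of $B_{i(q_n)}$ in turn, each for $n$ steps.
>    - Abandon a copy as soon as its total reward after $s$ steps is below $sL-b$.
>    - If a copy finishes with average reward $\bar r$ and $\bar r-\sqrt{6\log T/n}>L$, replace $L$ by this value. Replace $\pi$ by the empirical distribution of that copy's actions.
> 2. If all copies with $n=T$ were abandoned, draw actions from $\pi$ for $T$ rounds.

An epoch lasts between $T$ and $(2k+1)T$ rounds. In particular, $\ell_{T/2}$ is available when it starts.

Fix an instance with $\rho=\rho(M)<1$, the case $\rho=1$ being trivial. Put $q=m$ if $\rho<m$, and otherwise take any $q\in(\rho,1)$. Call $i$ *$u$-valid* if $\mathrm{Reg}_n(B_i)\le in^u$ for all $n$. Let $i^\star$ be the least $q$-valid index, and let $n^\star$ be the largest power of two not exceeding $T^{m/q}$.

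**Lemma F.1.** Fix $\eta>0$. For all large $T$, on $E_{T/2}$:

(a) For every $u\in[q,1]$, the index $i(u)$ is at most $i^\star$ and is $(u+\eta)$-valid.

(b) $i(q_{n^\star})=i^\star$.

*Proof.* The index $i^\star$ is $u$-valid for $u\ge q$, so Lemma 3.1(a) gives $i(u)\le i^\star$.

For $i\le i^\star$, let $u_i$ be the least exponent in $[0,1]$ for which $i$ is valid. If $u_i-\eta\ge q$, Lemma 3.1(b) eventually refutes $i$ at exponent $u_i-\eta$, and hence at all smaller exponents. Thus $i(u)=i$ forces $u_i<u+\eta$, proving (a).

Each $i<i^\star$ strictly violates its exponent-$q$ bound at some horizon. So none is $(q+\delta)$-valid, for some $\delta>0$, and all are eventually refuted at that exponent. Since $q\le q_{n^\star}\to q$, part (b) follows. ∎

Take $T$ large, and condition on audit results in $E_{T/2}$. Levels $n\le n^\star$ have $q_n\ge q$. By Lemma F.1(a), their total expected regret is at most

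$$k^2i^\star T^{m+\eta}.\tag{2}$$

Let $H$ be the event that both of the following hold.

- Every pre-drawn copy has noise sum at most $\sqrt{6s\log T}$ in absolute value after $s$ steps, for all $s\le T$.
- Some copy at level $n^\star$ has $S_{n^\star}\le2i^\star T^m$.

By Lemma F.1(b) and Markov's inequality, $P(H^c)\le2k^2T^{-2}+2^{-k}=O(1/T)$. The failures of $H$ and $E_{T/2}$ therefore contribute $O(k)$ to the expected regret of the epoch.

On $H$, the mean reward of $\pi$ is always at least $L$, so $L\le f^\star$. Once $\log T\ge2i^\star$, the good copy at level $n^\star$ is not abandoned. After that level,

$$f^\star-L\le\delta_T:=\frac{2i^\star T^m}{n^\star}+2\sqrt{\frac{6\log T}{n^\star}}.$$

**Case 1: $\rho<m$.** Here $n^\star=T$, and step 2 is skipped on $H$. By (2), the epoch costs at most $T^{m+\eta+o(1)}$.

**Case 2: $\rho\ge m$.** On $H$, each copy at a later level passed the abandonment test before its last step. Its regret is therefore at most $1+T\delta_T+b+\sqrt{6T\log T}$. Step 2 costs at most $T\delta_T$ in expectation. We have

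$$T\delta_T=T^{\varphi_m(q)+o(1)},\qquad \varphi_m(q)\ge\max\{m,1/2\}.$$

There are at most $k^2$ copies, so the epoch costs at most $T^{\max\{m+\eta,\varphi_m(q)\}+o(1)}$.

Only epochs with $2^{k-1}\le t$ can start by round $t$. Sum their regrets and add the audit cost $t^m$. Letting $\eta\downarrow0$, and $q\downarrow\rho$ in Case 2, gives $e(A,M)\le\varphi_m(\rho)$. ∎

## G Proof of Theorem 4.7: Lower Bound

**Construction.** Let $(q_j)$ list every rational in $(0,1)$ infinitely often. For integers $N_j$, define

$$\epsilon_j=N_j^{q_j-1},\qquad\Delta_j=\max\{\epsilon_j,N_j^{-1/2}\},\qquad K_j=\lceil N_j\Delta_j^2\rceil.$$

Choose the $N_j$ inductively so that $\Delta_1\le1/16$ and $\Delta_{j+1}\le e^{-N_j}$. Then

$$N_1\ge256,\qquad N_{j+1}\ge e^{2N_j},\qquad\sum_{l>j}2\Delta_l\le4e^{-N_j}\le\epsilon_j.$$

Parameters and actions both range over $\prod_j\{0,\dots,K_j\}$. Rewards are Bernoulli with mean

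$$f_\theta(a)=\frac12+\sum_j\mathbf 1\{a_j\ne0\}\big(2\Delta_j\mathbf 1\{a_j=\theta_j\}-\epsilon_j\big)\in[1/4,3/4].$$

The class is continuous, the action $a=\theta$ is optimal, and regret is a sum of nonnegative coordinate regrets. Let $\bar\rho(\theta)$ be the upper limit of $q_j$ over the support of $\theta$, or zero if the support is finite.

**Lemma G.1.** For $q\in(0,1)$, the class $\{\theta:\bar\rho(\theta)<q\}$ is $T^q\log(eT)$-learnable.

*Proof.* In this class, only finitely many coordinates with $q_j>q$ are nonzero. There are countably many possibilities for those coordinates. By Theorem 4.1, it suffices to bound the minimax regret when they are known.

Given $T\ge2$, identify the unknown coordinates in increasing order until time runs out. While identifying coordinate $j$, set earlier coordinates to their known or identified values and later ones to zero. The mean $\mu$ obtained with $a_j=0$ is then known.

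Play each value $1,\dots,K_j$ for $\lceil4\Delta_j^{-2}\log T\rceil$ rounds. Its mean is at least $\mu+\Delta_j$ if it equals $\theta_j$, and is below $\mu$ otherwise. Select a value whose average exceeds $\mu+\Delta_j/2$, or zero if there is none. By Hoeffding's inequality, the probability of any error is at most $1/T$.

Suppose no error occurs. If $K_j=1$, coordinate $j$ costs at most $\epsilon_j$ per round of its stage. If $K_j>1$, then $\Delta_j=\epsilon_j$, and it costs at most $2\epsilon_j$. Later coordinates cost at most $\epsilon_j$ in total per round. The stage lasts $O(N_j\log T)$ rounds, and at most $T$. The total regret is thus at most

$$C\log T\sum_jN_j^{q-1}\min\{T,N_j\}=O(T^q\log T).\qquad∎$$

Take as base algorithms one learner from Lemma G.1 for each rational $q$. Then $\rho(M_\theta)\le\bar\rho(\theta)$.

Let $\varphi$ be attainable, and put $m_0=\varphi(0)$. If $m_0=1$, there is nothing to prove. Otherwise, let $A$ attain $\varphi$. It has exponent at most $m_0$ on every finitely supported $\theta$.

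**Lemma G.2.** Let $\theta$ have finite support, and let $m_0<m<q<1$ with $q$ rational. For every sufficiently large $j$ with $q_j=q$, changing coordinate $j$ gives a parameter $\theta'$ with

$$\mathrm{Reg}_T(A,M_{\theta'})\ge T^{\varphi_m(q)}/8,\qquad T=\lfloor N_j^{q/m}\rfloor.$$

*Proof.* Under $\theta$, the regret is $o(T^m)=o(N_j^q)$. Each round with $a_j\ne0$ costs at least $\epsilon_j$, so their expected number is $o(N_j)$. Some value $c\in\{1,\dots,K_j\}$ is therefore played $o(N_j/K_j)=o(\Delta_j^{-2})$ times in expectation. Set $\theta'_j=c$.

The two instances differ only on rounds with $a_j=c$, each of which contributes divergence $O(\Delta_j^2)$. Their $T$-round laws thus have divergence $o(1)$.

Since $\Delta_j^{-2}\le N_j\le T$, the probability of playing $c$ more than $T/2$ times is $o(1)$ under $\theta$. By Pinsker's inequality, it is also $o(1)$ under $\theta'$. Under $\theta'$, each other round costs at least $\Delta_j$. The regret is eventually at least $T\Delta_j/4\ge T^{\varphi_m(q)}/8$. ∎

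**A single hard instance.** Fix $\rho\in[m_0,1]$. Choose $m_0<m^{(l)}<q^{(l)}<1$, with $q^{(l)}$ rational, such that $m^{(l)}\to m_0$ and $q^{(l)}\to\rho$. If $\rho=m_0=0$, also require $m^{(l)}/q^{(l)}\to0$.

Starting from $\theta=0$, apply Lemma G.2 with these pairs in turn, at increasing coordinates and horizons $T_l$. By Lemma C.2, the inequality

$$\mathrm{Reg}_{T_l}>T_l^{\varphi_{m^{(l)}}(q^{(l)})}/16$$

holds on a cylinder around the parameter obtained at step $l$. Choose all later coordinates beyond those fixed by that cylinder.

The limit $\theta$ satisfies all these inequalities and has $\bar\rho(\theta)=\rho$. Since $\varphi$ is nondecreasing,

$$\varphi(\rho)\ge e(A,M_\theta)\ge\lim_l\varphi_{m^{(l)}}(q^{(l)}).$$

If $m_0=0$, taking $\rho=0$ gives $\varphi(0)\ge1$, a contradiction. So $m_0>0$, and $\varphi(\rho)\ge\varphi_{m_0}(\rho)$ for all $\rho\ge m_0$. For $\rho<m_0$, the same inequality follows from monotonicity. ∎

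Finally, fix $\beta\in[0,1/2)$. By Lemma G.1, the class $\{\bar\rho\le\beta\}$ is $T^{\beta+\epsilon}$-learnable for every $\epsilon>0$. Suppose an algorithm has exponent at most $\beta$ on its finitely supported members. The construction above, with $m_0=\rho=\beta$, gives a member on which that algorithm has exponent at least $1/2$. Hence no algorithm has exponent at most $\beta$ on the whole class.
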